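# Dynamical analysis of affine invariant multipoint methods: attracting cycles for pairs of complex quadratic equations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A nonlinear system $F(x)=0$ is usually solved by Newton's scheme or by one of its multipoint refinements. The order of such a method describes it only near a root. To judge its global reliability, it is customary to study its rational operator on a quadratic test problem and to keep the methods that have no attractors other than the roots [2, 3]. Moscoso-Martínez, Cordero, Torregrosa and Chicharro [1] do this for their sixth-order family MCTC($\alpha$) on the system

$$F(x_1,x_2)=(x_1^2-1,\;x_2^2-1),\tag{1}$$

on the premise that the verdict carries over to other systems. The underlying question is whether some method is reliable on quadratic systems in general, or at least on those close to (1).

A method is *generally convergent* on a class of problems if it converges to a root for a dense open set of pairs (problem, initial estimate). In one complex variable, Newton's method has this property for quadratics, and McMullen [4] proved that generally convergent rational algorithms exist only up to degree three. His argument is one-dimensional. In several variables, general convergence has been disproved for individual schemes, such as those of Weierstrass [5] and Ehrlich–Aberth [6]. Newton's method for two quadratic equations was studied in depth by Hubbard and Papadopol [7].

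In this manuscript, we treat at once all the rational, affine invariant multipoint methods without memory and of order at least two, as defined in Section 2. We prove two results.

- None of them is generally convergent for two complex quadratic equations in two unknowns. For methods with real coefficients, the same failure occurs for real quadratic systems in four or more unknowns.
- Suppose that the method is well defined and converges linearly on the scalar equation $x^2=0$. Then, arbitrarily close to (1), there are open sets of complex systems in which a Baire generic system has *infinitely many* attracting cycles. This applies to the schemes of Newton, Halley, Traub, Ostrowski and Jarratt, and to MCTC(0), the member selected as stable in [1].

The coexistence of infinitely many attractors was discovered by Newhouse [8], and found for holomorphic maps by Buzzard [9]. The creation of attractors from tangencies is classical; see [10] for the complex case. We also use the invariant lines of [7], Shilnikov's description of orbits near a saddle [11], and homoclinic arguments in the spirit of Ritt [12] and Ji and Xie [13]. Standard facts on rational maps and analytic sets can be found in [14, 15].

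## 2 Multipoint methods and main results

A *quadratic system* is a polynomial map $F:\mathbb C^n\to\mathbb C^n$ of degree at most two. If $F'(x)$ is nonsingular, put $G(h)=[F'(x)]^{-1}F(x+h)$.

A *multipoint method* is a finite list of instructions, the same for all $n$, $F$ and $x$. It starts from the vector $0$ and the matrix $I$. Each instruction forms, from the objects already obtained, one of the following:

- a linear combination of vectors, or of matrices, with constant coefficients;
- a product of two matrices, a matrix-vector product, or an inverse matrix;
- the vector $G(v)$, or one of the matrices $G'(v)$, $G''(v)w$, $[v,w;G]=\int_0^1G'(w+s(v-w))\,ds$.

The last vector $h$ defines the next iterate $T_F(x)=x+h$. The point $x$ is *regular* if all the required inverses exist. We always assume order at least two: every simple root $\xi$ is regular, $T_F(\xi)=\xi$ and $T_F'(\xi)=0$. Any number of steps and any rational weight functions are allowed.

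An *attracting cycle* is a periodic orbit of regular points whose multiplier matrix has spectral radius less than one. Such a cycle persists, with an open basin, under small changes of $F$.

**Theorem 1 (failure of general convergence).** *For every multipoint method, every $n\ge2$ and every $N_0$, there is a nonempty open set of quadratic systems on $\mathbb C^n$ on which the method has an attracting cycle of period greater than $N_0$. If the method has real coefficients, the same holds for real quadratic systems on $\mathbb R^n$, $n\ge4$.*

Thus no choice of parameters in a family gives general convergence. One could still hope that a method that is stable on (1) remains stable under weak coupling. We say that a method is *linear at double roots* if $x=1$ is regular for the scalar function $x^2$ and its image $\mu$ satisfies $0<|\mu|<1$.

**Theorem 2 (weak coupling).** *Let a multipoint method be linear at double roots. Every neighborhood of (1) in the space of quadratic systems on $\mathbb C^2$ contains a nonempty open set $\mathcal N$ with the following properties.*

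1. *For every $N_0$, the systems having a cycle of period greater than $N_0$ with both multipliers zero are dense in $\mathcal N$.*
2. *The systems having infinitely many attracting cycles form a residual subset of $\mathcal N$.*

Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. In the proofs, *generic* means outside a proper analytic subset.

## 3 Complex dynamics for stability

This section constructs cycles whose two multipliers vary independently with the system.

### 3.1 Rational operator

**Proposition 1 (covariance).**

1. The regular pairs $(F,x)$ form a Zariski open set, on which $T_F(x)$ is rational and has no poles.
2. Let $F\circ A=B\tilde F$, with $A$ affine and $B$ linear; the dimensions of $F$ and $\tilde F$ may differ. If $x$ and $A(x)$ are regular, then $T_F(A(x))=A(T_{\tilde F}(x))$. Invertible $A,B$ preserve regularity.
3. If $F(x,y)=(F_1(x),F_2(y))$, then $(x,y)$ is regular exactly when $x$ and $y$ are, and $T_F=T_{F_1}\times T_{F_2}$.

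*Proof.* Statement 1 is clear, and in 3 all matrices are block diagonal. In 2, the linear part $A_0$ of $A$ satisfies $G(A_0h)=A_0\tilde G(h)$. By induction on the instructions, corresponding vectors satisfy $v=A_0\tilde v$ and corresponding matrices satisfy $MA_0=A_0\tilde M$. ∎

We work with the family

$$F_t(x,y)=\big(x(1-x-ay),\;y(1-y-bx)\big),\qquad t=(a,b),\tag{2}$$

and write $T_t$ for its operator. Up to affine changes, $F_0$ is (1).

A system near $F_0$ has roots near $(0,0),(1,0),(0,1)$. Moving them to these positions and recombining the equations brings it to the form (2). The resulting map $F\mapsto t$ is a holomorphic retraction, hence open near $F_0$. It therefore suffices to prove Theorem 2 within (2).

Let $R$ be the operator of the scalar function $x(1-x)$. It has superattracting fixed points at $0$ and $1$, so $\deg R\ge2$. Let $\Sigma$ be the finite set formed by $\infty$, the nonregular points and the critical points of $R$. The symmetry $x\mapsto1-x$ commutes with $R$ and preserves $\Sigma$.

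By Proposition 1, $T_0=R\times R$, and the first component of $T_t$ is $R(x)$ whenever $a=0$. Every line through two roots is invariant, with dynamics $R$. We mainly use the *axis* $y=0$ and the *diagonal* $\mathbb C\xi_t$, where $\xi_t=(1-a,1-b)/(1-ab)$ is the fourth root.

**Proposition 2 (transversal multiplier).** There is a rational function $m(x,b)$ such that, at regular points, the derivative of $T_t$ transversal to the axis at $(x,0)$ is $m(x,b)$. The derivative transversal to the diagonal at $x\xi_t$ is $m(x,\beta(t))$, where $\beta(t)=(2-a-b)/(1-ab)$. For $x\notin\Sigma$, the function $m$ is holomorphic at $(x,0)$ and $(x,2)$, and

$$m(x,0)=0,\qquad m(x,2)=R'(x)\neq0.$$

*Proof.* Consider a system $\big(x(1-x)+y\,l(x,y),\;y(1-bx+cy)\big)$ with $l$ affine. Replacing $y$ by $\varepsilon y$ and dividing the second equation by $\varepsilon$ does not change the transversal derivative along $y=0$. Letting $\varepsilon\to0$, first for $x$ near the simple root $0$, shows that this derivative equals that of $(x(1-x),y(1-bx))$. We call it $m(x,b)$.

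For the diagonal, put $\ell=(1-b)x-(1-a)y$. The same combination of the two components of $F_t$ equals $\ell\,(1-x-y)$, and $x+y=\beta(t)s$ at the point $s\xi_t$. So the preceding form applies with $\beta(t)$ in place of $b$. The last assertions follow from $T_0=R\times R$. ∎

A repelling periodic point $p$ of $R$ is *good* if its grand orbit avoids $\Sigma$. All but finitely many repelling cycles are good. If $p$ is good and has period $k$, put

$$\lambda_p=(R^k)'(p),\qquad \Lambda_p(b)=\prod_{i=0}^{k-1}m(R^i(p),b).$$

Then $\Lambda_p(0)=0$ and $\Lambda_p(2)=\lambda_p$. In particular, $\Lambda_p$ is never constant, whatever the method.

### 3.2 Fixed points and their stability

Fix a good point $p$ of period $k$, and put $\lambda=\lambda_p$ and $f_t=T_t^k$. The parameter $t$ ranges over a bidisc $U$ centered at $0$, which we shrink finitely many times. A point is *clean* if it is regular and $T_t'$ is invertible there.

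**The repelling point.** The point $P_t=p\xi_t$ is fixed by $f_t$. The matrix $D_t=f_t'(P_t)$ has eigenvalues $\lambda$ and $\lambda'_t=\Lambda_p(\beta(t))$. We have $D_0=\lambda I$, and $\lambda_t'$ is nonconstant on each of the lines $a=0$ and $b=0$. When $\lambda_t'\ne\lambda$, the corresponding eigenlines are denoted by $E_t=\mathbb C\xi_t$ and $W_t$. We may assume that

$$\sup_{t\in U}\|D_t\|\,\|D_t^{-1}\|^2<1.\tag{3}$$

Then $\Psi_t(\zeta)=\lim_N f_t^N(P_t+D_t^{-N}\zeta)$ exists near $\zeta=0$, is holomorphic in $(\zeta,t)$, and satisfies

$$\Psi_t'(0)=I,\qquad \Psi_t\circ D_t=f_t\circ\Psi_t.$$

We extend it by $\Psi_t=f_t^N\circ\Psi_t\circ D_t^{-N}$, and call $\zeta$ *admissible* if this formula applies $T_t$ only at clean points. Admissibility is an open condition in $(\zeta,t)$, and $\Psi_t$ is locally invertible at admissible points.

We have $\Psi_0=\psi\times\psi$, where $\psi$ is the Poincaré function of $R^k$ at $p$. It is meromorphic on $\mathbb C$ and omits at most the exceptional points of $R$, which belong to $\Sigma$. The admissible set for $t=0$ is $(\mathbb C\setminus Z)^2$, with $Z$ closed and discrete. Put

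$$\mathcal O=\psi(\mathbb C\setminus Z),\qquad\Gamma=\psi^{-1}(p).$$

The set $\mathcal O$ contains all good points. The set $\Gamma$ avoids $Z$, and $\Gamma\neq\{0\}$ because $p$ has another preimage under $R^k$.

The set $\mathcal O$ also contains a punctured neighborhood of $0$. To see this, take a compact fundamental annulus for $R^k$ close to $0$. It is covered by the image under $\psi$ of a bounded set, so only finitely many of its points are outside $\mathcal O$. A nonzero point close enough to $0$ has more iterated preimages in the annulus than this finite number, along orbits that stay near $0$ and avoid $\Sigma$. One of them is in $\mathcal O$, and hence so is the point itself.

**The saddle.** The point $S=(p,0)$ is a saddle of $f_t$ with multipliers $\lambda$ and $\Lambda_p(b)$. Fix a small $r>0$. For small $t$, its local stable manifold is a graph $x=x_t(y)$ over a neighborhood of $|y|\le r$, holomorphic in $t$, with $x_t\equiv p$ when $a=0$. In the coordinates $X=\psi^{-1}(p+x-x_t(y))$, $w=y$, we have

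$$f_t(X,w)=\big(X\,M_1(X,w),\;w\,M_2(X,w)\big),\qquad M_1(X,0)=\lambda,\quad M_2(0,0)=\Lambda_p(b).\tag{4}$$

This is a small perturbation of $(\lambda X,R^k(w))$ on $|X|,|w|\le r$.

Let $g(w)=wM_2(0,w)$ be the map on the *stable disc* $X=0$. Let $d\geq2$ be the order of vanishing of $R^k$ at $0$. For a suitable $r_1\in(0,r)$ and all $t\in U$, we may assume the following.

- We have $|g(w)|\le|w|/2$ on the disc, and $|g|>r_1$ on $|w|=r$.
- The functions $g$ and $g'$ have $d$ and $d-1$ zeros in the disc, counted with multiplicity.
- If $b\ne0$, then $0<|\Lambda_p(b)|<r_1/r$.
- Every point of the annulus $\mathcal K=\{X=0,\ r_1\le|w|\le r\}$ is the image under $\Psi_t$ of an admissible point.

### 3.3 Homoclinic maps

For $\nu\in\Gamma^2$ there is a unique holomorphic germ $\tau_t^\nu(\zeta)$ at $(\zeta,t)=(0,0)$ such that

$$\Psi_t\circ\tau^\nu_t=\Psi_t,\qquad\tau_0^\nu(0)=\nu.$$

We call it a *homoclinic map*, and put $A^\nu_t=(\tau_t^\nu)'(0)$.

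**Proposition 3 (no invariant direction).** There is $\nu$ such that, for generic small $t$, the matrix $A_t^\nu$ preserves neither $E_t$ nor $W_t$.

*Proof.* **Reduction.** It is enough to find a homoclinic map $\tau_1$ whose derivative moves $E_t$ and another, $\tau_2$, whose derivative moves $W_t$.

Indeed, suppose that neither moves both, and fix a generic $t$. In the eigenbasis, their derivatives $A_1,A_2$ are lower and upper triangular, respectively, and not diagonal. Both off-diagonal entries of $A_1D^{-N}A_2$ are then fixed nonzero multiples of $\lambda^{-N}$. The homoclinic map $D^N\tau_1D^{-N}\tau_2$ has derivative

$$D^N\big(A_1D^{-N}A_2+O(\|D^{-N}\|^2)\big)$$

at $0$. By (3), it moves both lines for large $N$.

**A curve of parameters.** Let $(v_1,v_2)$ be the second column of $D_t-\lambda I$. It spans the image of this matrix, whose kernel contains $\xi_t$. On $a=0$ we have $v_1\equiv0\not\equiv v_2$, and on $b=0$ we have $v_2\equiv0\not\equiv v_1$. After removing their common factors, we obtain coprime germs $\tilde v_1,\tilde v_2$ that both vanish at $0$.

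The curves $\tilde v_1+\gamma\tilde v_2=0$ pass through $0$ and have pairwise no common component. So we can choose $\gamma\ne0,-1$ and a branch $t(\delta)$ of the corresponding curve, with $t(0)=0$, such that $b\ne0$ and $\lambda_t'\neq\lambda$ for $\delta\neq0$. Along this branch, the linear form $u(\zeta)=\zeta_1+\gamma\zeta_2$ satisfies

$$u\circ D_t=\lambda u,\qquad W_t=\ker u\quad(\delta\ne0).\tag{5}$$

If $\psi'(\omega)\neq1$ for some $\omega\in\Gamma$, then $A_0^{(0,\omega)}=\operatorname{diag}(1,1/\psi'(\omega))$ moves both $E_0$ and $\ker u$, and we are done. From now on, suppose that $\psi'=1$ on $\Gamma$.

**In this case $R^k$ is a power map.** For $\omega\in\Gamma$, let $h$ be the germ with $\psi\circ h=\psi$ and $h(0)=\omega$. Differentiating $\psi(\lambda^Nh(\lambda^{-N}\zeta))=\psi(\zeta)$ at a point $\omega'\in\Gamma\setminus\{0\}$ gives $h'(\lambda^{-N}\omega')=1$ for all large $N$. Hence $h$ is a translation, and $\Gamma$ is the group of periods of $\psi$.

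On $\mathbb C/\Gamma$, the function $\psi$ takes the value $p$ once, with multiplicity one. So this quotient is not a torus. Thus $\Gamma=\omega\mathbb Z$, $\lambda\in\mathbb Z$, and

$$\psi(\zeta)=\chi(e^{2\pi i\zeta/\omega}),\qquad \chi(z^\lambda)=R^k(\chi(z)).$$

The function $\chi$ takes each iterated preimage of $p$ finitely often, so it is rational by Picard's theorem. The points $\chi(0),\chi(\infty)$ are superattracting, hence different from $p$, and so $\deg\chi=1$. It follows that $\lambda=d\ge2$. After changing the sign of $\omega$ if necessary, $\chi(0)=0$ and $\chi(\infty)=1$.

**Extension of the homoclinic maps.** Now $\tau_0^\nu(\zeta)=\zeta+\nu$. Put $\Gamma_\infty=\bigcup_N\lambda^{-N}\Gamma$. For $\nu\in\Gamma_\infty^2$, define $\tau^\nu=D^{-N}\tau^{\lambda^N\nu}D^N$, with $N$ large.

By the implicit function theorem, each $\tau^\nu$ is holomorphic near $\Omega_\nu\times\{t=0\}$. Here $\Omega_\nu$ is the complement of a locally finite union of lines, so it is connected, and it contains $\Gamma_\infty^2$. By uniqueness, $\tau^\nu\tau^{\nu'}=\tau^{\nu+\nu'}$.

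Suppose that, along a curve of parameters through $0$, all the matrices $A^\nu$ preserve a holomorphic family of eigenlines $L_\delta$. We claim that $(\tau^\nu)'(\zeta)$ preserves $L_\delta$ for every $\zeta$. By the chain rule, this holds at $\zeta=\tau^{\nu'}(0)$ for every $\nu'\in\Gamma_\infty^2$. The condition is the vanishing of a holomorphic function of $(\zeta,\delta)$. Its first nonzero Taylor coefficient in $\delta$, if there were one, would vanish on $\Gamma_\infty^2$. This set is dense in $(\omega\mathbb R)^2$, which proves the claim.

Local inverses of $\Psi_t$ that continue those of $\Psi_0$ differ by maps $\tau^\nu$. So a line field or a form that is invariant under all $\tau^\nu$ descends, for small $\delta$, to a neighborhood of any given compact subset of $\mathcal O^2$.

**Some $A^\nu$ moves $E_t$.** Suppose not, and take $t=(0,\delta)$. The direction $E_t$ descends to an $f_t$-invariant line field near the fixed point $P'=(p,1-p)$. The vertical direction and the direction of $x+y=1$ are also invariant at $P'$.

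For $\delta=0$, these three directions are $(1,1)$, $(0,1)$ and $(1,-1)$ in the coordinates $\zeta$, because $x\mapsto1-x$ corresponds to $z\mapsto\text{const}/z$. Hence $f_t'(P')$ is a scalar matrix for small $\delta$. But the symmetry $y\mapsto1-bx-y$ of $F_{(0,b)}$ sends $P_t$ to $P'$, and $\lambda_t'\neq\lambda$ for small $\delta\ne0$. This is a contradiction.

**Some $A^\nu$ moves $W_t$.** Suppose not, and take the curve in (5). Then $c^\nu=u\circ\tau^\nu-u$ has zero derivative along $\ker u$.

On $E_t$ we have $\Psi_t(s\xi_t)=\psi(s)\xi_t$. So for $\nu'=(\omega',\omega')$, $\omega'\in\Gamma_\infty$, the map $\tau^{\nu'}$ acts on $E_t$ as the translation by $\omega'\xi_t$. Since $E_t$ is transversal to $\ker u$, the function $c^{\nu'}$ does not depend on $\zeta$.

Commutation now gives $c^\nu\circ\tau^{\nu'}=c^\nu$ for every $\nu$. As $\omega'$ can be arbitrarily small, $c^\nu$ is constant on $E_t$ near $0$. Therefore it does not depend on $\zeta$ either.

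Thus $du$ descends to a holomorphic form $\Theta$ near $\mathcal K$, which we restrict to the stable disc. Near the circle $C=\{|w|=r\}$ it satisfies $g^*\Theta=\lambda\Theta$. Moreover, $\oint_C\Theta\to\gamma\omega\neq0$ as $\delta\to0$.

The curve $g(C)$ lies in $\mathcal K$ and winds $\lambda$ times around $0$. So, for $\varphi$ holomorphic near the closed disc,

$$\oint_C(\varphi\circ g)\,\Theta=\frac1\lambda\oint_{g(C)}\varphi\,\Theta=\oint_C\varphi\,\Theta .$$

Iterating gives $\oint_C\varphi\,\Theta=\varphi(0)\oint_C\Theta$. Hence $\Theta$ extends to the disc with a simple pole at $0$. Comparing residues in $g^*\Theta=\lambda\Theta$, we see that $g$ vanishes at $0$ to order $\lambda\ge2$. This contradicts $g'(0)=\Lambda_p(b)\ne0$. ∎

From now on, $\tau$ and $A$ denote the map and the matrix given by Proposition 3. We shrink $U$ so that $\tau$ is defined on a fixed ball for all $t\in U$.

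### 3.4 Attracting cycles

*Proof of Theorem 1.* For large $N$, the contraction $D_t^{-N}\tau_t$ has a fixed point $\zeta_N(t)\neq0$, holomorphic in $t$, with $\zeta_N\to0$. The point $z_N=\Psi_t(\zeta_N)$ is a repelling fixed point of $f_t^N$. Its minimal period tends to infinity, since $z_N\to P_t$ and $z_N\ne P_t$. The inverse of its multiplier matrix is similar to

$$D_t^{-N}B,\qquad B=\tau_t'(\zeta_N)\longrightarrow A.$$

Consider the algebraic set of pairs $(t,z)$ such that $z$ has a regular orbit and $f_t^N(z)=z$. Let $\mathcal V_N$ be its irreducible component containing the graph of $z_N$. We claim that, for large $N$, the trace and determinant of $(f_t^N)'(z)$ define a dominant map $\mathcal V_N\to\mathbb C^2$.

On $a=0$, one multiplier is that of a cycle of $R$. It is therefore a constant $\lambda^N/c_N$, where $c_N$ tends to the first diagonal entry $c\neq0$ of $A_0$. The other multiplier is nonconstant on $a=0$ for large $N$, because the determinant is $(\lambda\lambda_t')^N/\det B$.

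So the image contains infinitely many points of the line of (trace, determinant) pairs for which $\lambda^N/c_N$ is an eigenvalue. If the map is not dominant, irreducibility forces its whole image into this line. In the eigenbasis of $D_t$, with $\rho=\lambda/\lambda'_t$, this means that

$$(B_{11}-c_N)(\rho^NB_{22}-c_N)=\rho^NB_{12}B_{21}.$$

Suppose that this holds for infinitely many $N$. On the nonempty open set where $|\rho|<1$, the limit gives $A_{11}=c$, which then holds identically. On the nonempty open set where $|\rho|>1$, dividing by $\rho^N$ and passing to the limit gives $A_{12}A_{21}=0$. This contradicts Proposition 3 and proves the claim.

Remove from $\mathcal V_N$ the proper algebraic subset where the period is at most $N_0$. The image of the rest is still dense in $\mathbb C^2$, so it contains a point near $(0,0)$. This gives an attracting cycle, and proves the case $n=2$.

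For $n>2$, append equations $x_i(1-x_i)=0$ and use Proposition 1. Finally, regard a system on $\mathbb C^2$ as a real system on $\mathbb R^4$. A method with real coefficients executes the same instructions in both descriptions, so it has the same attracting cycle. We may again append equations. In every case the cycle persists on an open set of systems. ∎

## 4 Weakly coupled systems

The preceding proof does not locate the systems with attracting cycles. In this section the method is linear at double roots, and we find such systems near $F_0$.

### 4.1 Choice of the parameter

**Proposition 4 (poles near the test system).** For every $\varepsilon>0$ there is a good point $q$ such that $\Lambda_q$ has a pole in $0<|b|<\varepsilon$.

*Proof.* For the homogeneous system $(x^2,xy)$ at $(1,0)$, every matrix of the method is $I$ times the corresponding scalar for $x^2$. So this point is regular. Lines through the origin are invariant, and the operator is multiplication by $\mu$. Rescaling $x$ in $(x(1-x),y(1-bx))$ therefore gives

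$$R(x)/x\to\mu,\qquad m(x,b)\to\mu\qquad(x\to\infty),\tag{6}$$

locally uniformly in $b\ne0$. In particular, $\infty$ is a repelling fixed point of $R$.

Choose a finite point $x_0$ close to $\infty$ with $R^l(x_0)=\infty$ for some $l$, and let $e$ be the local degree of $R^l$ at $x_0$. Let $R^{-1}$ denote the branch fixing $\infty$. The equation $R^l(x)=R^{-N}(x)$ has a solution $q_N$ with $|q_N-x_0|\asymp|\mu|^{N/e}$. This point is fixed by $R^{l+N}$, with multiplier of size $|\mu|^{-N/e}$. So it is good for large $N$.

The product

$$\Pi_N(b)=\prod_{i=0}^{l-1}m(R^i(q_N),b)\;\prod_{i=1}^{N}m(R^{-i}(q_N),b)$$

is a power of $\Lambda_{q_N}$. The first product has the form $(q_N-x_0)^h\tilde m(q_N,b)$, where $h\in\mathbb Z$ and $\tilde m$ is rational, with $\tilde m(x_0,\cdot)$ not identically $0$ or $\infty$. By (6) and Proposition 2,

$$\frac1N\log|\Pi_N(b)|\longrightarrow L=\Big(1+\frac he\Big)\log|\mu|,$$

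locally uniformly outside a discrete subset of $\mathbb C\setminus\{0\}$. Decrease $\varepsilon$ so that the circle $|b|=\varepsilon$ avoids this subset.

Every factor of $\Pi_N$ vanishes at $b=0$. If $\Pi_N$ had no pole in $|b|<\varepsilon$ for infinitely many $N$, Schwarz's lemma would give $L\le L+\log(|b|/\varepsilon)$ for almost all $|b|<\varepsilon$. This is impossible. ∎

Shrink $U$ so that some $\tau^{(0,\omega)}$, with $\omega\in\Gamma\setminus\{0\}$, is also defined on it. Take a good point $q$, of period $k'$, and a pole $b_*$ of $\Lambda_q$ with $(0,b_*)\in U$. Put $J=2^d$. Choose $t_1=(0,b_1)$, with $b_1$ close to $b_*$, satisfying the following conditions.

**(a)** All points of the axis over the grand orbits of $p$ and $q$ are clean for $t_1$, and $\Lambda_q(b_1)$ is not a power of $\lambda_q$.

**(b)** For $0\le j\le J$, the functions $L_p=\log(\Lambda_p\lambda^{-j})$ and $L_q=\log(\Lambda_q\lambda_q^{-j})$ satisfy, near $b_1$,

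$$\operatorname{Re}L_p<0<\operatorname{Re}L_q,\qquad \kappa:=L_p'+\vartheta L_q'\neq0,\quad\text{where }\vartheta=-\frac{\operatorname{Re}L_p}{\operatorname{Re}L_q}.$$

Condition (a) excludes only countably many values, by Proposition 2. Condition (b) holds close to $b_*$, where $L_p'$ is bounded and $\vartheta L_q'\to\infty$.

Given $j$ and a value $b_0$ near $b_1$, put

$$N'=\lfloor\vartheta(b_0)N\rfloor,\qquad \varepsilon_N=\lambda^{-N}\lambda_q^{-N'},\qquad b=b_0+\sigma/N.$$

The real part of $NL_p+N'L_q$ at $b_0$ is bounded. So along a subsequence, locally uniformly in $\sigma\in\mathbb C$,

$$\Lambda_p(b)^N\Lambda_q(b)^{N'}\varepsilon_N^{\,j}\longrightarrow\eta(\sigma)=\eta_0e^{\kappa\sigma},\qquad\eta_0\kappa\neq0.\tag{7}$$

The point $Q=(q,0)$ is a nonresonant repelling fixed point of $T_t^{k'}$. Poincaré's theorem gives a chart $\Phi_t$ on a small bidisc, holomorphic in $t$ near $t_1$, in which this map is

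$$(\zeta_1,\zeta_2)\mapsto(\lambda_q\zeta_1,\Lambda_q\zeta_2).$$

The axis corresponds to $\zeta_2=0$. When $a=0$, the first component of $\Phi_t$ is the Poincaré function $\psi_q(\zeta_1)$. We call the directions $\partial_1$ and $\partial_2$ of this chart *horizontal* and *vertical*.

### 4.2 Passage along the axis

Let $\phi_t=\lim_N\Lambda_p^{-N}g^N$ be the Koenigs function on the stable disc. Fix a small $X^0$ such that the orbit of $(X^0,0)$ lands on $Q$. We consider orbits that start at $(X,w)$, make $N$ steps of $f_t$ near the stable disc, follow the orbit of $(X^0,0)$, and make $N'$ steps of $T_t^{k'}$ in the chart, ending at $\zeta$.

**Proposition 5 (passage).** For $t$ near $t_1$ and large $N,N'$, such orbits are parametrized by $(\zeta_1,w)$ through

$$X=\lambda^{-N}U_N(\lambda_q^{-N'}\zeta_1,w),\qquad \zeta_2=\Lambda_p^N\Lambda_q^{N'}\,w\,V_N(\lambda_q^{-N'}\zeta_1,w).\tag{8}$$

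The holomorphic functions $U_N,V_N$ converge locally uniformly, also in $t$, for small first argument and $|w|<r$. Their limits satisfy

$$\partial_1U_\infty(0,0)=C_1\neq0,\qquad wV_\infty(0,w)=C_2\phi_t(w),\quad C_2\neq0,$$

where $C_1,C_2$ depend only on $t$.

*Proof.* Prescribe $w_0$ and $X_N$ in (4). Solving the first equation backwards and the second forwards is a contraction on sequences in the bidisc. It gives a unique orbit $(X_i,w_i)$, holomorphic in the data, with $|X_i|\le r\theta^{N-i}$ and $|w_i|\le r\theta^i$ for a fixed $\theta<1$.

We have $X_0=X_N/\prod M_1(X_i,w_i)$ and $w_N=w_0\prod M_2(X_i,w_i)$. Each factor differs from its value at the origin by $O(\theta^i+\theta^{N-i})$. Dominated convergence gives

$$\lambda^NX_0\to X_N\prod_{i\ge0}\frac{\lambda}{M_1(0,g^i(w_0))},\qquad \Lambda_p^{-N}w_N\to\phi_t(w_0)\prod_{i\ge1}\frac{M_2(\lambda^{-i}X_N,0)}{\Lambda_p}.$$

By (a), the last product is nonzero at $X_N=X^0$. Also by (a), the transition from $(X^0,0)$ to $Q$ is locally invertible, and it preserves the axis. Since $w_N\to0$, the implicit function theorem allows us to replace $X_N$ by the first chart coordinate on arrival. The final $N'$ linear steps give (8). ∎

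### 4.3 Connections

A *connection* is a map $H=T_t^l\circ\Phi_t$, defined along regular orbits near a point of the chart, for $t$ near $t_1$. Near the stable disc we write $H=(H_1,H_2)$ in the coordinates $(X,w)$.

**Proposition 6 (two connections).**

1. There are a point $c$ with $\phi_{t_1}'(c)=0\neq\phi_{t_1}(c)$ and an invertible connection $H^c$ onto a neighborhood of $(0,c)$, with the following property. Near each generic $t_0$ close to $t_1$, there is a holomorphic branch $c_t\approx c$ of critical points of $\phi_t$ at which $(H^c)^{-1}$ sends the tangent of the stable disc to a direction $(\varsigma,1)$ with $\varsigma\neq0$.
2. There is a connection $H^0$ with $\partial_1H^0_1\ne0$ which, for $t=t_1$, is a finite map germ onto a neighborhood of $S$, with the following property. For each generic $t_0$ close to $t_1$, around one of the preimages of $S$ we have $H^0=(X,s^j)$. Here $1\le j\le J$, the local coordinates $(X,s)$ depend holomorphically on $t$, and $\partial_1s\ne0$.

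*Proof.* **A connection to $P_t$.** Take $t=t_1$ and $\zeta_1$ with $\psi_q(\zeta_1)=p$. By (a), the maps induced on the vertical lines over the grand orbit of $p$ are nonconstant rational functions, and each of these lines has finitely many points that are not clean. The functional equation therefore extends $\zeta_2\mapsto\Phi_t(\zeta_1,\zeta_2)$ to a nonconstant meromorphic map from $\mathbb C$ to the line $x=p$. By Picard's theorem, the points of this line reached from the chart along clean orbits form an open set with countable complement.

For large $N$, the contractions $D^{-N}$ and $D^{-N}\tau^{(0,\omega)}$ generate, through $\Psi_t$, a Cantor set in the line $x=p$. The points that reach $P_t$ along clean orbits are dense in it. One of them belongs to the open set above. This gives an invertible connection onto a neighborhood of $P_t$, which persists for $t$ near $t_1$.

**Avoiding a direction.** Let $t$ be generic, let $\mathcal H$ be a holomorphic line field near $0$ in the coordinates of $\Psi_t$, and let $L$ be a direction at an admissible point. We claim that, for some arbitrarily large $N,N'$, one of the inverse branches $D^{-N}$ and $D^{-N'}\tau D^{-N}$ sends $L$ to a direction that does not belong to $\mathcal H$.

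Otherwise $D^{-N}L\to L_0=\mathcal H(0)$, so $L_0$ is an eigenline of $D$. Letting $N\to\infty$ in the second branch gives $D^{-N'}AL_0=\mathcal H(D^{-N'}\tau(0))$. By (3),

$$\operatorname{dist}(AL_0,L_0)=O\big(\|D^{N'}\|\,\|D^{-N'}\|^2\big)\to0,$$

contrary to Proposition 3.

Take for $\mathcal H$ the image of the horizontal or of the vertical direction under the connection to $P_t$. It follows that a neighborhood of any point of $\mathcal K$ is reached by invertible connections. Moreover, one of them pulls a given direction, at a given nearby point and generic parameter, back to a nonhorizontal direction, and another pulls it back to a nonvertical direction. These connections are defined for all $t$ in a fixed neighborhood of $t_1$, because the contractions are uniform in $t$.

Finally, every $w$ with $0<|w|\le r_1$ has a preimage under $g$ of modulus at least $2|w|$. So every nonzero point of the open stable disc lies in the interior of $\mathcal K$ or has an iterated preimage there.

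**Proof of 1.** For $t=t_1$, let $h$ be the inverse branch of $\phi$ fixing $0$, on the largest centered disc on which it is defined with $|h|<r$. Schwarz's lemma gives

$$|g(h(z))|=|h(\Lambda_pz)|\le|\Lambda_p|r<r_1.$$

So the image of $h$ stays away from $|w|=r$. By maximality, its boundary contains a critical point of $\phi$ with nonzero critical value. Preimages of this point under $g$ have the same property, so we may take $c$ in the interior of $\mathcal K$.

Choose an irreducible component of the germ $\{\phi_t'(w)=0\}$ at $(c,t_1)$. It is a finite branched covering of a neighborhood of $t_1$. At one generic point of it, choose $H^c$ so that the tangent of the stable disc pulls back to a nonvertical direction. This then holds generically on the component. For $a=0$ the pulled-back direction is vertical, so near $t_1$ it has the form $(\varsigma,1)$.

**Proof of 2.** For $t=t_1$, the map $g$ has a nonzero root, since $d\ge2$ and $g'(0)\ne0$. Hence $g^K(w')=0$ for some $w'$ in the interior of $\mathcal K$; take $K$ minimal. The orbit of $w'$ visits each critical point at most once. So $f_{t_1}^K$ is finite at $(0,w')$, with local degree at most $2^{d-1}$.

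Let $\mathcal A$ be an irreducible component, at this point, of the hypersurface of pairs $(z,t)$ with $f_t^K(z)$ on the axis. Let $j\le J$ be the order of vanishing of $w\circ f_t^K$ along $\mathcal A$. Choose an invertible connection $H$ for which the horizontal direction is not everywhere tangent to $\mathcal A$.

Outside a proper analytic subset of $\mathcal A$, we then have $f_t^K\circ H=(X,s^j)$ in local coordinates $(X,s)$, with $\partial_1s\ne0$. The image of the excluded subset under the finite map to the $(X,t)$-space contains only finitely many hyperplanes $X=\text{const}$ near $X=0$.

Choose a small $X^1$, different from these constants, such that $(X^1,0)$ is an iterated preimage of $S$. Move the base point to a point of $\mathcal A$ over $(X^1,t_1)$, and compose with the iterate that sends $(X^1,0)$ to $S$. By (a), this iterate is locally invertible, and it preserves the axis. So the local form is retained. The resulting connection is $H^0$. For $a=0$, its first component is a locally invertible function of $\zeta_1$ alone, so $\partial_1H_1^0\neq0$ near $t_1$. ∎

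### 4.4 Tangencies and cycles

*Proof of Theorem 2.* Let $\mathcal N\subset U$ be a bidisc centered at $t_1$, so small that the preceding constructions hold near its closure. We also require that the critical points of $\phi_t$ near $c$ form a finite branched covering of $\mathcal N$, and that $H^0$ be finite and proper over a fixed neighborhood of $S$.

Fix a generic $t_0=(a_0,b_0)\in\mathcal N$. We approximate it by parameters having a cycle with both multipliers zero.

**Step 1: a tangency.** Let $\zeta^c=(H^c)^{-1}(0,c_t)$. Since the axis is invariant, $\zeta_2^c\ne0$. Take $t=(a_0,b_0+\sigma/N)$, and use (7) with the exponent $j$ of Proposition 6. For $\zeta$ near $\zeta^c$, the equations (8) have a solution near $S$, of the form

$$X=\lambda^{-N}U_N(0,0)+\varepsilon_N\big(C_1\zeta_1+o(1)\big),\qquad w=\varepsilon_N^{\,j}\Big(\frac{\zeta_2}{C_2\eta(\sigma)}+o(1)\Big).$$

The errors are holomorphic and locally uniform, so they may be differentiated.

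Lift this solution through $H^0$ by putting $s=w^{1/j}$. In the coordinates $(X,s)$, the lifted point tends to $(0,0)$, and the pullback of the direction $(\varsigma,1)$ tends to

$$\left(C_1\varsigma,\ \frac1{j\zeta_2^c}\Big(\frac{\zeta_2^c}{C_2\eta_0}\Big)^{1/j}e^{-\kappa\sigma/j}\right).$$

As $\sigma$ varies, this direction takes every finite nonzero slope. The horizontal direction $(\partial_1X,\partial_1s)$ has such a slope. By Hurwitz's theorem, for large $N$ the two directions coincide at a parameter $t^*=(a_0,b^*)$ as close to $t_0$ as we wish.

Fix this $N$, and let $H^*$ be the composition of $H^0$, the passage and $H^c$. At $t^*$, it is locally invertible at a point $\zeta^*$ of the chart, with $\zeta_2^*\neq0$, and

$$H^*(\zeta^*)=(0,w^*),\qquad \phi'_{t^*}(w^*)=0\neq\phi_{t^*}(w^*),\qquad \partial_1H_1^*(\zeta^*)=0.\tag{9}$$

**Step 2: the tangency is isolated in $a$.** Keep $b=b^*$, and let $a$ range over the whole first factor of $\mathcal N$. The large factor $\Lambda_p^N\Lambda_q^{N'}$ does not depend on $a$. So, for every critical point $w$ near $c$, the point $(0,w)$ pulls back through $H^c$ and the passage to a point near $S$.

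The triples $(a,w,\zeta)$, where $\zeta$ is a preimage of this point under $H^0$, form an analytic set that is finite and proper over the $a$-disc. Hence the values of $a$ for which some triple satisfies $\partial_1H_1^*=0$ form an analytic subset of the disc.

This subset does not contain $a=0$, where $H_1^*$ is a locally invertible function of $\zeta_1$ alone. So it is discrete.

**Step 3: closing the orbit.** We use a second passage, with new integers $N,N'\to\infty$. Put $b=b^*+\sigma/N$ and apply (7) with $j=0$. Write (8) as $X=\mathsf X_N(\zeta_1,w)$, $\zeta_2=\mathsf Y_N(\zeta_1,w)$. Then

$$\mathsf X_N\to0,\qquad \mathsf Y_N\to\mathsf Y=C_2\,\eta(\sigma)\,\phi_t(w).$$

The passage followed by $H^*$ closes up when $H^*(\zeta_1,\mathsf Y_N)=(\mathsf X_N,w)$. Its derivative is $\mathsf B\mathsf C^{-1}$, where

$$\mathsf B=\frac{\partial\, H^*(\zeta_1,\mathsf Y_N)}{\partial(\zeta_1,w)},\qquad \mathsf C=\frac{\partial(\mathsf X_N,w)}{\partial(\zeta_1,w)}.$$

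The matrix $\mathsf C$ is invertible, because $(\zeta_1,w)$ is a holomorphic function of the initial point. So we obtain a cycle with both multipliers zero from any solution of

$$H^*(\zeta_1,\mathsf Y_N)=(\mathsf X_N,w),\qquad\partial_w\mathsf Y_N=0,\qquad\operatorname{tr}(\mathsf B\operatorname{adj}\mathsf C)=0.\tag{10}$$

These are four holomorphic equations in $(\zeta_1,w,\sigma,a)$. Since $\operatorname{adj}\mathsf C\to\operatorname{diag}(1,0)$, they converge locally uniformly to

$$H^*(\zeta_1,\mathsf Y)=(0,w),\qquad C_2\eta(\sigma)\phi_t'(w)=0,\qquad\partial_1H_1^*(\zeta_1,\mathsf Y)=0,$$

with $t=(a,b^*)$.

By (9), the limit system has a solution: take $a=a_0$, $w=w^*$, $\zeta_1=\zeta_1^*$, and choose $\sigma$ so that $\mathsf Y=\zeta_2^*$. This solution is isolated. Indeed, Step 2 fixes $a$ locally, the equation $\phi_t'(w)=0$ then fixes $w$, and the invertibility of $H^*$ fixes $\zeta_1$ and $\sigma$.

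Isolated zeros of holomorphic maps $\mathbb C^4\to\mathbb C^4$ persist under small perturbations. So (10) has solutions whose parameters tend to $t^*$. The corresponding cycles come arbitrarily close to $S$ and also pass near $(0,w^*)$, so their periods tend to infinity. As $U$ can be arbitrarily small, this proves statement 1.

For each $N_0$, the parameters having an attracting cycle of period greater than $N_0$ now form a dense open subset of $\mathcal N$. Baire's theorem gives statement 2. ∎

## 5 Application to known methods

The hypothesis of Theorem 2 is checked by taking one step on $x^2$ from $x=1$. The family MCTC($\alpha$) of [1] is

$$\begin{cases}y=x-[F'(x)]^{-1}F(x),\\ z=y-\big[2[x,y;F]-F'(x)\big]^{-1}F(y),\\ T_F(x)=z-\big(\alpha I+(1+\alpha)u+(1-\alpha)v\big)[F'(x)]^{-1}F(z),\end{cases}$$

where $u=I-[F'(x)]^{-1}[x,y;F]$ and $v=[x,y;F]^{-1}F'(x)$. We obtain $y=1/2$, $z=1/4$, $u=1/4$ and $v=4/3$, so $\mu=(77+\alpha)/384$. For $\alpha\neq0$, the operator printed in [1, Proposition 1] contains a term that couples the two variables. By Proposition 1 above, the scheme itself produces no such term, and we work with the scheme.

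Table 1: Linear convergence factor at a double root.

| Method | $\mu$ | Theorem 2 applies |
|---|---|---|
| Newton | $1/2$ | yes |
| Chebyshev, Traub | $3/8$ | yes |
| Halley | $1/3$ | yes |
| Ostrowski, Jarratt | $1/4$ | yes |
| MCTC($\alpha$) | $(77+\alpha)/384$ | if $0<\lvert\alpha+77\rvert<384$ |

Theorem 1 applies to all these methods and to every $\alpha$. Theorem 2 applies to both MCTC(0) and MCTC(200), the stable and unstable representatives in [1].

Using the componentwise divided difference does not remove the cycles. It agrees with the integral one on systems without the monomial $x_1x_2$. A generic system on $\mathbb C^2$ takes this form after a linear change of variables, obtained by diagonalizing its two quadratic forms simultaneously. Near (1), this change can be taken close to the identity. So the componentwise versions also have attracting cycles on open sets of complex quadratic systems. If they are linear at double roots, they have infinitely many on some systems arbitrarily close to (1).

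## 6 Conclusions

No multipoint method of the class defined in Section 2 is generally convergent for complex quadratic systems in two or more unknowns, whatever its order, number of steps or parameters. The dimension is optimal, since Newton's method is generally convergent on scalar quadratics.

For methods that are linear at double roots, the absence of strange attractors on the decoupled test system is destroyed by arbitrarily weak complex couplings. Such couplings produce infinitely many attracting cycles on residual subsets of open sets of systems.

These results do not estimate the size of the new basins, so they are compatible with good performance in numerical experiments. They do not cover real systems in two or three unknowns, nor schemes that use memory, norms or line searches.
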